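# A Sharp Invariance Principle for Non-Normal Diffusion Models with Learned Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with Gaussian steps samples any data distribution accurately once its score is accurate in mean square. We determine when this guarantee survives replacing the Gaussian by another law $\nu$, drawn independently in each coordinate. Among standardized laws with a finite sixth moment, it survives with a dimension-free constant if and only if the characteristic function satisfies $|\hat\nu(\omega)|=O(1/|\omega|)$. Laplace and uniform steps meet this condition, while Rademacher and arcsine steps do not. We also find the cost in steps. If the first moment at which $\nu$ differs from the Gaussian is the $n$-th, and $\nu$ has $2n$ moments, then $T$ steps in dimension $d$ incur an additional total variation error of order $\sqrt d\,T^{-(n-2)/2}$. This rate is sharp up to logarithms. No smoothness of the data or of the learned score is assumed. The main tool is a dimension-free entropy inequality that replaces Girsanov's theorem and holds even when $\nu$ has infinite Fisher information. Finally, we show that the Laplace and Huber objectives of non-normal models are consistent, and that the pure $L^1$ objective is not.

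## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) alternate between a learned denoising step and an injection of Gaussian noise. Their main theoretical justification is that a small score matching loss implies a small sampling error, for essentially arbitrary data and with a constant independent of the dimension (Chen et al., 2023; Benton et al., 2024; Li & Yan, 2025).

Li (2024) proposed treating the law of the injected noise as a design choice, and obtained competitive image models with Laplace and uniform steps. The proposal rests on an invariance principle: for a fixed Lipschitz drift in a fixed dimension, the small-step limit does not depend on the noise law. In applications, however, the dimension exceeds the number of steps, and the drift is known to be accurate only on average over *Gaussian* corruptions of the data. A non-normal sampler could visit points that this average does not see.

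We identify the noise laws for which the score matching guarantee persists (Corollary 3.3), and the number of steps that each requires (Theorems 3.1 and 3.4). We then answer, at the population level, the question of Li (2024) about consistency of the associated training objectives (Theorem 4.1 and Proposition 4.2).

## 2 Background

Let $X\sim\mu$ be a random vector in $\mathbb R^d$ with finite second moment, and let $G$ be an independent standard Gaussian vector. Write $p_t$ for the law, and the density, of $X+\sqrt t\,G$. Fix noise levels
$$t_k=t_0(1+a)^{-k}\quad(0\le k\le T),\qquad \delta:=t_T,\qquad L:=\log(t_0/\delta).$$
We assume $0<a\le1$ and $L\ge1$, so that $L/T\le a\le 2L/T$. With $Y_k=X+\sqrt{t_k}\,G$, the exact denoiser is
$$m_k(y)=\mathbb E[X\mid Y_k=y]=y+t_k\nabla\log p_{t_k}(y).$$
A *learned denoiser* is any sequence of measurable maps $\hat m_k(y)=y+t_k\hat s_k(y)$. The sampler starts from $x_0\sim\mathcal N(0,t_0\mathrm{Id})$ and iterates
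$$x_{k+1}=\frac{x_k+a\,\hat m_k(x_k)}{1+a}+\sigma_kz_k,\qquad \sigma_k=\frac{\sqrt{at_k}}{1+a}.\tag{1}$$
The coordinates of the $z_k$ are i.i.d. with a law $\nu$ of mean zero and variance one. For Gaussian $\nu$, this is the sampler of Ho et al. (2020) in variance-exploding coordinates. For general $\nu$, it is a structured random walk in the sense of Li (2024). As usual, the target is the early-stopped law $p_\delta$.

The error in step $k$, measured in units of $\sigma_k$, is $e_k=\sqrt{a/t_k}\,(\hat m_k-m_k)$. Thus Eq. (1) reads
$$x_{k+1}=\Phi_k(x_k)+\sigma_k\big(e_k(x_k)+z_k\big),\qquad \Phi_k(y):=\frac{y+a\,m_k(y)}{1+a}.\tag{2}$$
The score matching error and its truncated version are
$$\varepsilon^2=\sum_{k<T}\mathbb E\|e_k(Y_k)\|^2=\sum_{k<T}at_k\,\mathbb E_{p_{t_k}}\|\hat s_k-\nabla\log p_{t_k}\|^2,\qquad \varepsilon_*^2=\sum_{k<T}\mathbb E\min\{1,\|e_k(Y_k)\|^2\}\le\varepsilon^2 .$$

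We also use the initialization error and the information content of the data,
$$\varepsilon_{\rm init}=\mathrm{TV}\big(p_{t_0},\mathcal N(0,t_0\mathrm{Id})\big)\le\frac{\mathbb E\|X\|}{\sqrt{t_0}},\qquad I=I(X;X+\sqrt\delta\,G)\le\frac d2\log\Big(1+\frac{\mathbb E\|X\|^2}{d\delta}\Big).$$
Inside $\mathrm{TV}$ and $\mathrm{KL}$, a random vector stands for its law.

## 3 Convergence of Non-Normal Random Walks with Learned Scores

For Gaussian steps, Li & Yan (2025) proved a total variation bound of order $d/T+\varepsilon$ up to logarithms. Aghapour & Bayraktar (2026) bounded the discretization error by $O(IL/T)$. Other algorithms need only $\tilde O(\sqrt d)$ evaluations of sufficiently accurate scores (Chen et al., 2026; Wang & Zhang, 2026). Our subject is the role of $\nu$ in Eq. (1).

For non-normal steps, Choi & Fan (2025) study strong approximation under a Lipschitz drift, and Bonis (2015) analyzes a non-Gaussian Langevin scheme in Wasserstein distance. Total variation limit theorems are known for chains with smooth coefficients in fixed dimension (Konakov & Mammen, 2000; Bally & Rey, 2016). We know of no earlier result for non-normal steps that allows arbitrary data and a score that is accurate only in $L^2$.

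### 3.1 Admissible Increments

**Definition 1.** Let $\hat\nu(\omega)=\int e^{i\omega z}\nu(dz)$. The law $\nu$ is **admissible** if
$$B(\nu):=\sup_{\omega\in\mathbb R}|\omega|\,|\hat\nu(\omega)|<\infty .$$
It has **order** $n\ge3$ if its $2n$-th moment is finite and its first $n-1$ moments are those of $\mathcal N(0,1)$. The order is **exact** if the $n$-th moments differ.

Every standardized law with a finite sixth moment has order 3. A symmetric one with a finite eighth moment has order 4. Integration by parts shows that every density of bounded variation is admissible. This includes all log-concave densities and all densities with finite Fisher information.

| $\nu$ | Decay of $\hat\nu$ | Admissible | Exact order | Steps needed on account of $\nu$ |
|---|---|---|---|---|
| Laplace | $\omega^{-2}$ | yes | 4 | $\tilde\Theta(\sqrt d)$ |
| Uniform | $\omega^{-1}$ | yes | 4 | $\tilde\Theta(\sqrt d)$ |
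| Centered exponential | $\omega^{-1}$ | yes | 3 | $\tilde\Theta(d)$ |
| Arcsine | $\omega^{-1/2}$ | no | 4 | no number suffices |
| Rademacher | none | no | 4 | no number suffices |

*Table 1. Worst-case cost of constant total variation accuracy in all dimensions, when the score error is a small constant.*

### 3.2 A Quantitative Invariance Principle

**Theorem 3.1 (Invariance with learned scores).** *Let $\nu$ be admissible and of order $n$. There is a constant $C$, depending only on $\nu$ and $n$, such that for every dimension, data distribution, schedule and learned denoiser,*
$$\mathrm{TV}(x_T,p_\delta)\le\varepsilon_{\rm init}+8aI+C\varepsilon_*+CL\rho,\qquad \rho:=\sqrt d\;a^{(n-2)/2}.\tag{3}$$
*When $\varepsilon=0$, the bound holds without admissibility.*

The first three terms form the Gaussian guarantee, and the last is the cost of non-normality. For $\eta\in(0,1)$, the error is at most $\varepsilon_{\rm init}+C\varepsilon+\eta$ once
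$$T\gtrsim L\Big(\frac I\eta+\Big(\frac{L^2d}{\eta^2}\Big)^{1/(n-2)}\Big).$$
Admissibility cannot be weakened.

**Theorem 3.2 (Necessity of admissibility).** *Suppose that $\nu$ is not admissible, and let $\eta\in(0,1)$. There is a dimension $d$ such that, for every data distribution on $\mathbb R^d$ and every schedule, some learned denoiser has*
$$\varepsilon\le\eta\qquad\text{and}\qquad\mathrm{TV}(x_T,p_\delta)\ge1-\eta .$$

Since $aI+L\rho\to0$ as $T\to\infty$, the two theorems give a characterization.

**Corollary 3.3.** *Let $\nu$ have mean zero, variance one and a finite sixth moment. The following are equivalent.*

1. *$\nu$ is admissible.*
2. *There is a constant $C$ such that, for all $d,\mu,t_0,\delta$ and $\eta>0$,*
$$\limsup_{T\to\infty}\ \sup_{\hat m:\ \varepsilon\le\eta}\mathrm{TV}(x_T,p_\delta)\le\varepsilon_{\rm init}+C\eta .$$

The last term of Eq. (3) is optimal up to its factor $L$.

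**Theorem 3.4 (Cost of non-normality).** *Let $\nu$ have exact order $n$. Suppose that at least half of the coordinates of $X$ are almost surely zero, and use the exact denoiser. There is $c>0$, depending only on $\nu$, such that*
$$\mathrm{TV}(x_T,p_\delta)\ge\max\big\{c\min(1,\rho),\ 1-2e^{-c\rho^2}\big\}.$$

On such data the Gaussian sampler needs only $O(L(1+I))$ steps, however large $d$ is. A sampler of exact order $n$ needs at least a constant times $Ld^{1/(n-2)}$.

### 3.3 A Shifted Data Processing Inequality

The usual treatment of score error compares the laws of whole trajectories. This is impossible for uniform noise. Take $d=1$ and $e_k\equiv\varepsilon/\sqrt T$. Each step leaves the support of the exact step with probability $\varepsilon/\sqrt{12T}$, so the two trajectory laws become mutually singular as $T\to\infty$. We compare marginals instead, using the following inequality.

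**Theorem 3.5 (Shifted data processing).** *Let $R,B\ge1$. Let $\zeta\in\mathbb R^d$ have i.i.d. coordinates satisfying*
$$|\zeta_1|\le R,\qquad\mathbb E\zeta_1^2\le2,\qquad|\omega|\,|\mathbb Ee^{i\omega\zeta_1}|\le B\quad\text{for all }\omega.$$
*Let $\pi$ be a probability density on $\mathbb R$ whose logarithm is $(1/R)$-Lipschitz, and let $\Pi$ be any mixture of translates of $\pi^{\otimes d}$. Then, for every pair $(Y,D)$ independent of $\zeta$,*
$$\mathrm{KL}\big(Y+D+\zeta\,\big\|\,\Pi*\mathrm{law}(\zeta)\big)\le\mathrm{KL}(Y\|\Pi)+\Lambda\,\mathbb E\|D\|^2,$$
*where $\Lambda$ depends only on $B$.*

The shift $D$ may depend on $Y$ in any way. The coefficient of $\mathrm{KL}(Y\|\Pi)$ is exactly one, so the inequality can be iterated any number of times.

For Gaussian $\zeta$, the inequality holds for every $\Pi$ by the chain rule. Inequalities of that kind underlie the shifted composition method of Altschuler & Chewi (2023). In our setting the chain rule can give an infinite bound. We show that the entropy dissipated by the noise pays for the roughness of the shift.

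## 4 Consequences for Non-Normal Diffusion Models

In the framework of Li (2024), one chooses a law for the increments of the reference process $q$ and another for those of the model $p_\theta$. The training loss is the KL divergence between the two increments. With independent coordinates, and up to an additive constant, it has the form
$$\mathcal L(\hat m)=\sum_{k<T}\sum_{i\le d}\mathbb E\,\ell\Big(\sqrt{a/t_k}\,\big(\hat m_{k,i}(Y_k)-X_i\big)\Big).$$
Li (2024) writes the multivariate losses through norms of the residual. We use the sum over coordinates, which is the divergence between the product laws.

Call $\ell$ **locally quadratic** if it is convex and $C^1$, $\ell(0)=0$, and there are $\lambda,\lambda'>0$ such that, for all $u$,
$$\ell(u)\le\lambda'u^2,\qquad|\ell'(u)-\lambda u|\le\lambda'u^2 .$$

**Theorem 4.1 (Consistency).** *Let $\ell$ be locally quadratic, and let $\mathcal E=\mathcal L(\hat m)-\inf\mathcal L$, where the infimum is over all measurable denoisers. Then $\varepsilon_*^2\le C_\ell(\mathcal E+aI)$. Hence, for admissible $\nu$ of order $n$,*
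$$\mathrm{TV}(x_T,p_\delta)\le\varepsilon_{\rm init}+C_{\nu,n,\ell}\big(\sqrt{\mathcal E}+\sqrt{aI}+L\rho\big).$$

### 4.1 Gaussian or Uniform $q$, Gaussian $p_\theta$

Both choices give $\ell(u)=u^2/2$ and $\mathcal E=\varepsilon^2/2$. By Theorem 3.1, a network trained with this standard loss can be sampled with uniform or Laplace steps without retraining. The error is
$$\varepsilon_{\rm init}+O\Big(\varepsilon+\frac{LI+L^2\sqrt d}{T}\Big).$$
This matches the $\tilde O(d/T)$ rate known for Gaussian steps.

### 4.2 Laplace or Uniform $q$, Laplace $p_\theta$

For Laplace $q$, the loss is $\ell(u)=e^{-\sqrt2|u|}-1+\sqrt2|u|$. For uniform $q$, it is the Huber loss equal to $u^2/\sqrt6$ on $[-\sqrt3,\sqrt3]$. Both are locally quadratic, so Theorem 4.1 gives a guarantee from training through to sampling.

Both losses also grow linearly, and it is tempting to replace them by the absolute value. Doing so changes the generated distribution.

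**Proposition 4.2 (The $L^1$ loss is inconsistent).** *Let $d=1$, and let $X$ equal $-1$ with probability $b\in(0,\frac12)$ and $+1$ otherwise. Drive the continuous-time reverse diffusion, from $t=\infty$ to $t=0$, by the denoiser that minimizes the mean absolute error. Its output is $-1$ with probability $\frac{b}{2(1-b)}<b$.*

A rare mode therefore loses about half of its mass, even with unlimited data and no discretization error.

## 5 Conclusion and Limitations

Two separate features of the noise law govern a non-normal diffusion model. Its Fourier decay decides whether the score matching loss controls the samples, and its moments decide how many steps are needed.

Our results concern independent coordinates and geometric schedules, and a factor $L$ separates Theorems 3.1 and 3.4. The denoiser in Theorem 3.2 is adversarial. That theorem is therefore compatible with the good performance of Rademacher and arcsine steps that Choi & Fan (2025) report for particular networks. Theorem 4.1 concerns the population loss. We do not address efficiency or asymptotic normality, which Li (2024) also asks about.

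## Appendix A: Derivations

Constants $c,C$ may change from line to line. They never depend on the dimension, the data, the schedule or the denoiser.

### A.1 The Denoising Step

This step does not involve $\nu$, and we claim no novelty for it. The Jacobian comparison follows the approach of Li & Yan (2025), and the rate is that of Aghapour & Bayraktar (2026). Define
$$A_k=\frac{\operatorname{Cov}(X\mid Y_k)}{t_k},\qquad\alpha_k=\mathbb E\Big[\Big(a+\frac{a^2}2\Big)\operatorname{tr}A_k-\log\det(\mathrm{Id}+aA_k)\Big].$$

**Lemma A.1.** *We have $\mathrm{TV}\big(\Phi_k(Y_k),\,p_{t_k/(1+a)^2}\big)\le\alpha_k$ and $\sum_{k<T}\alpha_k\le4aI$.*

*Proof.* For the first claim, rescale so that $t_k=1$ and drop the index $k$. The vector $(Y+aX)/(1+a)$ has law $p_{1/(1+a)^2}$. It therefore suffices to compare $Y+aX$ with $S(Y)$, where $S(y)=y+a\,m(y)$.

We have $\nabla m=A\succeq0$. Hence $S$ is the gradient of a smooth strongly convex function, and so a diffeomorphism of $\mathbb R^d$. The density $f$ of $S(Y)$ satisfies
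$$f(S(y))=\frac{p_1(y)}{\det(\mathrm{Id}+aA(y))}.$$
Let $\varphi$ be the standard Gaussian density. By Jensen's inequality, the density $g$ of $Y+aX=(1+a)X+G$ satisfies
$$\begin{aligned}g(S(y))&=\int\varphi\big(y-x-a(x-m(y))\big)\,\mu(dx)\\&=p_1(y)\,\mathbb E\Big[e^{a\langle y-X,\,X-m(y)\rangle-\frac{a^2}2\|X-m(y)\|^2}\,\Big|\,Y=y\Big]\ \ge\ p_1(y)\,e^{-(a+a^2/2)\operatorname{tr}A(y)}.\end{aligned}$$
The integrand defining $\alpha_k$ is nonnegative, and $1-e^{-u}\le u$. Thus $\mathrm{TV}(f,g)=\int f\,(1-g/f)_+\le\alpha_k$.

For the second claim, let $J(\gamma)=I(X;\sqrt\gamma X+G)$ and $\gamma_k=1/t_k$. Let $\mathrm{mmse}(\gamma)$ be the minimal mean squared error of estimating $X$ in this channel. It is nonincreasing, and $J'=\frac12\mathrm{mmse}$ (Guo et al., 2005). In particular, $J$ is concave with $J(0)=0$. Since $a\,\mathbb E\operatorname{tr}A_k=(\gamma_{k+1}-\gamma_k)\,\mathrm{mmse}(\gamma_k)$,
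$$\sum_{k<T}a\,\mathbb E\operatorname{tr}A_k\le\int_{\gamma_0}^{\gamma_T}\mathrm{mmse}\Big(\frac\gamma{1+a}\Big)d\gamma\le2(1+a)I-2J(\gamma_0).$$

Let $Y'=X+\sqrt{t_k/a}\,G'$ with an independent Gaussian $G'$. The pair $(Y_k,Y')$ carries the same information as one observation of precision $\gamma_{k+1}$. The Gaussian maximum entropy bound then gives
$$J(\gamma_{k+1})-J(\gamma_k)=I(X;Y'\mid Y_k)\le\tfrac12\mathbb E\log\det(\mathrm{Id}+aA_k).$$
Combining the last two displays,
$$\sum_{k<T}\alpha_k\le\Big(1+\frac a2\Big)\big(2(1+a)I-2J(\gamma_0)\big)-2\big(I-J(\gamma_0)\big)\le(3a+a^2)I\le4aI.\qquad\square$$

### A.2 The Noise Step

To apply Theorem 3.5, we truncate the noise and give the Gaussian reference exponential tails.

**Lemma A.2.** *Let $\nu$ have order $n$. There are $a_0,C>0$, depending only on $\nu$ and $n$, with the following property. For $a\le a_0$ and $R=a^{-(n-1)/(2n)}$, there exist a law $\nu_R$ on $[-R,R]$ with second moment at most 2, and a density $\pi$ with $(1/R)$-Lipschitz logarithm, such that:*

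1. *$B(\nu_R)\le C(B(\nu)+1)$;*
2. *$d\,\mathrm{TV}(\nu,\nu_R)+d\,\mathrm{TV}\big(\pi,\mathcal N(0,1/a)\big)\le Ca\rho^2$;*
3. *$\mathrm{TV}\big((\pi*\nu_R)^{\otimes d},\,\mathcal N(0,(1+1/a)\mathrm{Id})\big)\le Ca(\rho+\rho^2)$.*

*Proof.* Note that $1\le R\le a^{-1/2}$, $\ a\rho=\sqrt d\,a^{n/2}$ and $a\rho^2=d\,a^{n-1}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\nu_R(dz)=Z^{-1}\chi(z/R)\,\nu(dz)$, where $Z$ is the normalizing constant. Markov's inequality gives
$$\mathrm{TV}(\nu,\nu_R)\le1-Z\le CR^{-2n}=Ca^{n-1}.$$
Choose $a_0\le\frac12$ so that $Z\ge\frac12$. The second moment of $\nu_R$ is then at most 2.

Write $\chi(z)=\int\check\chi(u)e^{iuz}du$, where $\check\chi$ is a Schwartz function. Then $Z\hat\nu_R(\omega)=\int\check\chi(u)\,\hat\nu(\omega+u/R)\,du$. Since $|\omega||\hat\nu(\omega+u/R)|\le B(\nu)+|u|$, item 1 follows.

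Let $\pi\propto e^{-U}$, where
$$U(x)=\begin{cases}ax^2/2,&|x|\le1/(aR),\\ |x|/R-1/(2aR^2),&|x|>1/(aR).\end{cases}$$
The function $U$ is $(1/R)$-Lipschitz, and $U(x)\le ax^2/2$. Therefore
$$\mathrm{TV}\big(\pi,\mathcal N(0,1/a)\big)\le\frac{\int(e^{-U}-e^{-ax^2/2})\,dx}{\int e^{-ax^2/2}dx}\le R\sqrt a\,e^{-1/(2aR^2)}\le e^{-a^{-1/n}/2}\le Ca^{n-1}.$$
This proves item 2.

For item 3, let $\zeta\sim\nu_R$ and $G\sim\mathcal N(0,1)$ be independent scalars. Let $f$ and $g$ be the densities of $G+\sqrt a\,\zeta$ and $\mathcal N(0,1+a)$. We have $g\ge\varphi/\sqrt2$. The Hermite expansion $\varphi(x-u)=\varphi(x)\sum_ju^j\mathrm{He}_j(x)/j!$ and orthogonality give
$$\chi^2(f\|g)\le\sqrt2\int\frac{(f-g)^2}\varphi=\sqrt2\sum_{j\ge1}\frac{a^j(\mathbb E\zeta^j-\mathbb EG^j)^2}{j!}.$$

For $j<n$, the moments differ only because of the truncation. Hence
$$a^{j/2}|\mathbb E\zeta^j-\mathbb EG^j|\le Ca^{j/2}R^{j-2n}\le Ca^{n-1}\le Ca^{n/2}.$$
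For $j\ge n$, the bound $\sqrt a|\zeta|\le1$ gives $a^{j/2}|\mathbb E\zeta^j|\le a^{n/2}\mathbb E|\zeta|^n$. Also $(\mathbb EG^j)^2\le j!$. Summing over $j$ yields $\chi^2(f\|g)\le Ca^n$.

Since $\mathrm{KL}\le\chi^2$, tensorization and Pinsker's inequality give $\mathrm{TV}(f^{\otimes d},g^{\otimes d})\le Ca\rho$. Rescale by $a^{-1/2}$, and use item 2 to replace $\mathcal N(0,1/a)$ by $\pi$. $\square$

### A.3 The Training Objectives

*Proof of Theorem 4.1.* Fix $k$ and $i$, and condition on $Y_k$. The variable $w=\sqrt{a/t_k}\,(X_i-m_{k,i}(Y_k))$ has mean zero and variance $v=a(A_k)_{ii}$. Define
$$g(u)=\mathbb E[\ell(u-w)-\ell(-w)\mid Y_k].$$
Then $g$ is convex, $g(0)=0$, and $|g'(u)-\lambda u|\le\lambda'(u^2+v)$. For $|u|\le u_0:=\min\{1,\lambda/(2\lambda')\}$, integration gives
$$g(u)\ge\frac{\lambda u^2}4-\lambda'v|u|\ge\frac{\lambda u^2}8-\frac{2\lambda'^2v^2}\lambda .$$

Define $v_0>0$ by $2\lambda'^2v_0^2/\lambda=\lambda u_0^2/16$. If $v\le v_0$, then $g(\pm u_0)\ge\lambda u_0^2/16$, and convexity extends this bound to all $|u|\ge u_0$. If $v>v_0$, we use $g\ge-\lambda'v$, which holds because $\ell\ge0$.

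The function $h(v)=v-\log(1+v)$ is comparable to $\min(v^2,v)$. In both cases, therefore,
$$g(u)\ge c\min(1,u^2)-Ch(v)\qquad\text{for all }u .$$
Take $u=e_{k,i}(Y_k)$, sum over $i$ and $k$, and take expectations. Convexity of $h$ gives $\sum_ih(a(A_k)_{ii})\le\operatorname{tr}h(aA_k)$, whose expectation is at most $\alpha_k$. By Lemma A.1,
$$\mathcal E\ge\mathcal L(\hat m)-\mathcal L(m)\ge c\,\varepsilon_*^2-4CaI .$$
This is the first claim. The second follows from Theorem 3.1, since we may assume $aI\le1$. $\square$

*Proof of Proposition 4.2.* Let $\theta=\log\frac{1-b}b$. The posterior log-odds of $X=1$ at $(x,t)$ are $2x/t+\theta$. The minimizer is the posterior median, $\operatorname{sign}(2x/t+\theta)$. In the variables $\gamma=1/t$ and $u=x/t$, the reverse diffusion is
$$du=\operatorname{sign}(2u+\theta)\,d\gamma+dW_\gamma,\qquad u(0)=0 .$$
By Tanaka's formula, $|u+\theta/2|$ is a reflected Brownian motion with unit drift. Hence $x=u/\gamma$ tends to $+1$ or $-1$.

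Until it reaches $-\theta/2$, the process $u$ is a Brownian motion with unit drift. It therefore reaches that point with probability $e^{-\theta}$. From there the two limits are equally likely, by symmetry and uniqueness in law. The probability of $-1$ is thus $e^{-\theta}/2=\frac b{2(1-b)}$. $\square$

## Appendix B: Proofs

### B.1 Main Result

We couple the sampler to an auxiliary chain whose law at step $k$ is at most $2p_{t_k}$. This bound lets us control its score error by the error under $p_{t_k}$. Auxiliary chains that discard bad events also appear in Lee et al. (2022) and Li & Yan (2025). Here the probability of enforcing the density bound is charged to a decrease in relative entropy.

**Lemma B.1.** *Let $P,P'$ be probability measures.*

1. *(Repair.) There is a Markov kernel that maps $P$ to $P'$. On any input with law at most $2P$, it changes the input with probability at most $2\,\mathrm{TV}(P,P')$.*
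2. *(Cap.) Suppose $\mathrm{KL}(W\|P)<\infty$. For some $\kappa\ge0$, a sample from $W$ can be changed with probability at most $\kappa$ so that its new law $W'$ satisfies*
$$W'\le2P,\qquad\mathrm{KL}(W'\|P)\le\mathrm{KL}(W\|P)-\kappa\log2 .$$

*Proof of Theorem 3.1.* We may assume $a\le a_0$, $\rho\le1$ and $\varepsilon_*\le1$. Otherwise Eq. (3) is trivial for large $C$.

Take $\nu_R$ and $\pi$ from Lemma A.2. Let $\xi\sim\pi^{\otimes d}$, $\zeta\sim\nu_R^{\otimes d}$ and $X$ be independent, and put
$$\Pi_k=\mathrm{law}(X+\sigma_k\xi),\qquad\Pi_k'=\mathrm{law}(X+\sigma_k\xi+\sigma_k\zeta).$$
We have $\sigma_k^2/a=t_k/(1+a)^2$ and $\sigma_k^2(1+1/a)=t_{k+1}$. Lemmas A.1 and A.2 therefore give
$$\mathrm{TV}(\Phi_k(Y_k),\Pi_k)\le\alpha_k+Ca\rho,\qquad\mathrm{TV}(\Pi_k',p_{t_{k+1}})\le Ca\rho.\tag{4}$$

Couple each $z_k$ to a vector $\zeta_k\sim\nu_R^{\otimes d}$, independently of the past, so that $\mathbb P(z_k\ne\zeta_k)\le Ca\rho$. Couple $x_0$ to $y_0\sim p_{t_0}$ so that they differ with probability $\varepsilon_{\rm init}$. Given $y_k$ with law $q_k\le2p_{t_k}$, construct $y_{k+1}$ in four stages.

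- **(a)** Apply to $\Phi_k(y_k)$ the repair kernel from $\mathrm{law}(\Phi_k(Y_k))$ to $\Pi_k$. Call the result $v_k$.
- **(b)** Set $D_k=e_k(y_k)\mathbf 1\{\|e_k(y_k)\|\le1\}$ and $w_k=v_k+\sigma_k(D_k+\zeta_k)$.
- **(c)** Cap the law of $w_k$ relative to $\Pi_k'$. Let $\kappa_k$ be the number given by Lemma B.1.
- **(d)** Apply the repair kernel from $\Pi_k'$ to $p_{t_{k+1}}$. The result is $y_{k+1}$.

Markov kernels preserve inequalities between measures, so $q_{k+1}\le2p_{t_{k+1}}$.

We now follow the relative entropy through these stages. Write $\varepsilon_k^2=\mathbb E\min\{1,\|e_k(Y_k)\|^2\}$. The bound on $q_k$ gives $\mathbb E\|D_k\|^2\le2\varepsilon_k^2$.

Stage (a) is a kernel that sends $p_{t_k}$ to $\Pi_k$. By data processing, $\mathrm{KL}(v_k\|\Pi_k)\le\mathrm{KL}(q_k\|p_{t_k})$. The pair $(v_k,D_k)$ is independent of $\zeta_k$, so Theorem 3.5 applies after division by $\sigma_k$. It gives
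$$\mathrm{KL}(w_k\|\Pi_k')\le\mathrm{KL}(q_k\|p_{t_k})+2\Lambda\varepsilon_k^2 .$$
Here $\Lambda$ depends only on $\nu$ and $n$, by item 1 of Lemma A.2. The right side is finite by induction, so stage (c) is well defined.

Stage (c) lowers the relative entropy by at least $\kappa_k\log2$, and stage (d) does not raise it. Summing over $k$, we obtain
$$\mathrm{KL}(q_T\|p_\delta)+\log2\sum_{k<T}\kappa_k\le2\Lambda\varepsilon_*^2.\tag{5}$$

By Eq. (2), $y_{k+1}$ is the sampler's update of $y_k$ unless one of the following occurs.

- Stage (a) or (d) changes its input. By Eq. (4), this has probability at most $2\alpha_k+Ca\rho$.
- We have $\|e_k(y_k)\|>1$ or $\zeta_k\ne z_k$. This has probability at most $2\varepsilon_k^2+Ca\rho$.
- Stage (c) changes its input. This has probability at most $\kappa_k$.

A union bound, Lemma A.1, Eq. (5) and $Ta\le2L$ give
$$\mathbb P(x_T\ne y_T)\le\varepsilon_{\rm init}+8aI+C\varepsilon_*^2+CL\rho .$$
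By Eq. (5) and Pinsker's inequality, $\mathrm{TV}(q_T,p_\delta)\le\sqrt\Lambda\,\varepsilon_*$. Adding the two bounds proves Eq. (3).

If $\varepsilon=0$, then $D_k=0$ almost surely. Ordinary data processing then replaces Theorem 3.5, which was the only use of admissibility. $\square$

*Proof of Lemma B.1.* For the repair, take densities with respect to $P+P'$. Keep the input $y$ with probability $\min\{1,P'(y)/P(y)\}$, and otherwise draw from the normalized measure $(P'-P)_+$. This maps $P$ to $P'$. Under $P$ it resamples with probability $\mathrm{TV}(P,P')$, which proves item 1.

For the cap, let $r=dW/dP$ and set
$$\kappa=\int(r-2)_+\,dP,\qquad\kappa'=\int(1-r)_+\,dP=\int(r-1)_+\,dP\ge\kappa .$$
If $\kappa=0$, do nothing. Otherwise keep $y$ with probability $\min\{1,2/r(y)\}$, and resample from $(1-r)_+P/\kappa'$ if it is not kept. The new density is
$$r'=\min(r,2)+\frac\kappa{\kappa'}(1-r)_+\le2 .$$

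We have $\mathrm{KL}(W\|P)=\int\Psi(r)\,dP$, where $\Psi(r)=r\log r-r+1$. Where $r<1$, we have $r\le r'\le1$, so $\Psi(r')\le\Psi(r)$. Where $r>2$, convexity gives $\Psi(r')=\Psi(2)\le\Psi(r)-(r-2)\log2$. Elsewhere $r'=r$. Integrating proves item 2. $\square$

### B.2 The Shifted Data Processing Inequality

We prove a dual inequality on the line and then tensorize it. Duality and tensorization through quadratic sup-convolutions go back to Maurey (1991) and Bobkov & Götze (1999). Fourier decay of order $1/|\omega|$ plays a related role in the maximal inequality of Bourgain (1986).

For bounded Lipschitz $f$, define
$$Kf(y)=\mathbb Ef(y+\zeta),\qquad Qf(y)=\sup_x\big\{f(x)-\Lambda\|x-y\|^2\big\}.$$
Both operators are monotone and preserve bounded Lipschitz functions. In the next two lemmas $d=1$, the hypotheses of Theorem 3.5 hold, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

**Lemma B.2.** *There is $C_1=C_1(B)$ such that every bounded Lipschitz $F$ satisfies*
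$$\|(KF)'\|_\pi^2\le C_1V,\qquad V:=\int\big(K(F^2)-(KF)^2\big)\,d\pi .$$

**Lemma B.3.** *There is $\Lambda=\Lambda(B)$ such that every bounded Lipschitz $f$ satisfies*
$$\int e^{QKf}\,d\pi\le\int K(e^f)\,d\pi .$$

*Proof of Theorem 3.5.* Let $Q_i$ and $K_i$ act on coordinate $i$, so that $Q=Q_1\cdots Q_d$ and $K=K_1\cdots K_d$. A supremum of averages is at most the average of the suprema. Hence $Q_iK_jf\le K_jQ_if$ for $i\ne j$, and
$$QKf\le(Q_1K_1)(Q_2K_2)\cdots(Q_dK_d)f .$$
Apply Lemma B.3 to the coordinates $1,\dots,d$ in turn, using Fubini's theorem. For $\Pi=\pi^{\otimes d}$ this gives
$$\int e^{QKf}\,d\Pi\le\int e^f\,d\big(\Pi*\mathrm{law}(\zeta)\big).\tag{6}$$
The operators commute with translations, and both sides of Eq. (6) are linear in $\Pi$. The inequality therefore holds for every mixture of translates.

The Donsker–Varadhan formula states that $\mathrm{KL}(P\|P')$ is the supremum of $\int f\,dP-\log\int e^fdP'$ over bounded Lipschitz $f$. By independence, this formula and Eq. (6),
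$$\begin{aligned}\mathbb Ef(Y+D+\zeta)=\mathbb E\,Kf(Y+D)&\le\mathbb E\,QKf(Y)+\Lambda\mathbb E\|D\|^2\\&\le\mathrm{KL}(Y\|\Pi)+\log\int e^f\,d\big(\Pi*\mathrm{law}(\zeta)\big)+\Lambda\mathbb E\|D\|^2 .\end{aligned}$$
Move the logarithm to the left and take the supremum over $f$. $\square$

*Proof of Lemma B.2.* Constants in this proof depend only on $B$.

**Step 1: weighted bounds for $K$.** We claim that every bounded Lipschitz $g$ satisfies
$$\|Kg\|_\pi+\|(Kg)'\|_\pi\le C\|g\|_\pi.\tag{7}$$
Tile $\mathbb R$ by intervals $J$ of length $R$, and let $J^*$ be the concentric interval of length $3R$. Since $|\zeta|\le R$, we have $Kg=K(g\mathbf 1_{J^*})$ on $J$. Plancherel's theorem gives
$$\int_J(Kg)^2\le\int_{J^*}g^2,\qquad\int_J\big((Kg)'\big)^2\le B^2\int_{J^*}g^2 .$$
On $J^*$ the density $\pi$ varies by a factor of at most $e^3$. Almost every point lies in three of the intervals $J^*$. Summing over $J$ proves Eq. (7).

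**Step 2: $V$ controls small translations.** Let $\zeta'$ be an independent copy of $\zeta$. The characteristic function of $\zeta-\zeta'$ lies between $0$ and $\min(1,B^2/\omega^2)$. So $\zeta-\zeta'$ has a continuous density $r$, and Fourier inversion gives
$$0\le r(0)-r(s)\le B^2|s|/2 .$$
Moreover, $r(0)$ is the squared $L^2$ norm of the density of $\zeta$. Chebyshev's inequality gives $\mathbb P(|\zeta|\le2)\ge\frac12$, so $r(0)\ge\frac1{16}$ by Cauchy–Schwarz. Hence $r(s)\ge\frac1{32}$ for $|s|\le s_0:=1/(16B^2)$.

Substituting $y\mapsto y-\zeta'$ and using $\pi(y-\zeta')\ge\pi(y)/e$, we get
$$V=\frac12\,\mathbb E\int\big(F(y+\zeta)-F(y+\zeta')\big)^2\pi(y)\,dy\ge\frac1{64e}\int_{-s_0}^{s_0}\|F(\cdot+s)-F\|_\pi^2\,ds.\tag{8}$$

**Step 3: splitting $F$.** Fix a smooth probability density $\psi$ supported in $[-s_0,s_0]$. Put $g_1=F-\psi*F$ and $g_2=\psi'*F$. Since $\int\psi=1$ and $\int\psi'=0$,
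$$g_1(y)=\int\big(F(y)-F(y-s)\big)\psi(s)\,ds,\qquad g_2(y)=\int\big(F(y-s)-F(y)\big)\psi'(s)\,ds .$$
Cauchy–Schwarz and Eq. (8) give $\|g_1\|_\pi^2+\|g_2\|_\pi^2\le CV$. Finally, $(KF)'=(Kg_1)'+Kg_2$, so Eq. (7) completes the proof. $\square$

*Proof of Lemma B.3.* Let $F=e^{f/2}$ and $H=KF$, and let $V$ be as in Lemma B.2. By Jensen's inequality, $e^{Kf}\le H^2$.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. Define
$$M(y)=\frac{\mathcal M\big(|H'|\sqrt\pi\big)(y)}{\sqrt{\pi(y)}} .$$
By Lemma B.2, $\|M\|_\pi^2\le C_2V$ for some $C_2=C_2(B)$.

Fix $x,y$ and let $u=|x-y|$. For $s$ between $x$ and $y$, we have $\sqrt{\pi(y)}\le e^{u/2}\sqrt{\pi(s)}$. Integrating $|H'|$ between the two points gives
$$H(x)\le H(y)+u\,e^{u/2}M(y).$$
By Cauchy–Schwarz,
$$H(x)^2\le\Big(H(y)^2+\frac{M(y)^2}{C_2}\Big)\big(1+C_2u^2e^u\big).$$

Set $\Lambda=eC_2+1$. The last factor is at most $e^{\Lambda u^2}$: use $e^u\le e$ when $u\le1$, and $e^u\le e^{u^2}$ when $u\ge1$. Multiplying by $e^{-\Lambda u^2}$ and taking the supremum over $x$ yields
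$$e^{QKf(y)}\le H(y)^2+\frac{M(y)^2}{C_2}.$$
The integral of the right side against $\pi$ is at most $\|H\|_\pi^2+V=\int K(e^f)\,d\pi$. $\square$

### B.3 Lower Bounds

*Proof of Theorem 3.2.* Since $\nu$ is not admissible, we can choose $\omega>0$ with $N:=\omega|\hat\nu(\omega)|\ge1$ as large as we like. Note that $\omega\ge N$. Put
$$d=\lceil\omega^2/N\rceil\le2\omega^2/N .$$

Use the exact denoiser in every step but the last. In the last step write $\sigma=\sigma_{T-1}$, and choose $e_{T-1}(x)$ so that $\Phi_{T-1}(x)/\sigma+e_{T-1}(x)$ is a nearest point of the lattice $(2\pi/\omega)\mathbb Z^d$. In this proof $\pi$ denotes the usual constant. Then
$$\varepsilon^2\le\pi^2d/\omega^2\le2\pi^2/N .$$

Consider the statistic
$$S(x)=\frac1d\sum_{i\le d}\cos\big(\omega x_i/\sigma-\arg\hat\nu(\omega)\big).$$
By Eq. (2), $x_T/\sigma$ equals $z_{T-1}$ modulo the lattice. Under the sampler, the summands are therefore independent with mean $|\hat\nu(\omega)|$.

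Under $p_\delta$, the summands are independent given $X$. Since $\delta/\sigma^2=1+1/a\ge2$, their conditional means are at most
$$e^{-\omega^2}\le\frac1{2\omega}\le\frac{|\hat\nu(\omega)|}2 .$$
We have $d|\hat\nu(\omega)|^2\ge N$. By Hoeffding's inequality, the set $\{S\ge\frac34|\hat\nu(\omega)|\}$ has probability at least $1-e^{-N/32}$ under the sampler, and at most $e^{-N/32}$ under $p_\delta$. Taking $N$ large proves the theorem. $\square$

*Proof of Theorem 3.4.* In a coordinate where $X$ vanishes, the exact denoiser vanishes too. Solving Eq. (1) shows that the corresponding coordinates of $x_T/\sqrt\delta$ are i.i.d. copies of
$$w=e^{-L/2}G+\sum_{j=1}^Tc_j\xi_j,\qquad c_j^2=a(1+a)^{-j},$$
where $G\sim\mathcal N(0,1)$ and the $\xi_j\sim\nu$ are independent. The variance of $w$ is one. Under $p_\delta$, the same rescaled coordinates are i.i.d. standard Gaussians.

Let $\kappa\ne0$ be the $n$-th cumulant of $\nu$. Near zero,
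$$\log\hat\nu(u)=-\frac{u^2}2+\frac{\kappa\,(iu)^n}{n!}+O(|u|^{n+1}).$$
Since every $c_j\le1$, for small $\theta>0$ we have $\mathbb Ee^{i\theta w}=e^{-\theta^2/2+\tau}$, where
$$\tau=\Sigma\,\theta^n\Big(\frac{\kappa\, i^n}{n!}+O(\theta)\Big),\qquad\Sigma=\sum_jc_j^n=\frac{a^{n/2}(1-e^{-nL/2})}{(1+a)^{n/2}-1}\in\big[c\,a^{(n-2)/2},\,1\big].$$
Fix $\theta$, depending only on $\nu$, so that $c\Sigma\le|\tau|\le\frac12$. Then $|e^\tau-1|\ge|\tau|/2$. For a suitable phase $\phi$, it follows that
$$\Delta:=\mathbb E\cos(\theta w-\phi)-\mathbb E\cos(\theta G-\phi)\ge c\,a^{(n-2)/2}.$$

Average this test function over the $d'\ge d/2$ vanishing coordinates. Hoeffding's inequality gives a set with probability at least $1-e^{-d'\Delta^2/8}$ under the sampler and at most $e^{-d'\Delta^2/8}$ under $p_\delta$. This proves the bound $1-2e^{-c\rho^2}$.

For the other bound, we use the inequality
$$\mathrm{TV}(P^{\otimes d'},P'^{\otimes d'})\ge c\min\{1,\sqrt{d'}\,\mathrm{TV}(P,P')\},$$
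which holds for all probability measures $P,P'$ with an absolute constant $c>0$ (Kontorovich, 2025). Here $\mathrm{TV}(w,G)\ge\Delta/2$, which gives the bound $c\min(1,\rho)$. $\square$

**Remark.** These failures also produce large displacements of the samples. Apply either proof at step $T-1$. This is allowed because $T\ge2$ and the second proof needs only $L\ge\frac14$. We obtain a set that contains $x_{T-1}$ with probability at least $1-\beta$ and has $p_{t_{T-1}}$-mass at most $\beta$, where $\beta=e^{-N/32}$ or $\beta=e^{-c\rho^2}$.

For any vector $v$, add $(1+a)v/a$ to the last denoiser on this set. With probability at least $1-\beta$, the output moves by $v$. The change raises $\varepsilon_*^2$ by at most $\beta$, and $\varepsilon^2$ by at most $2\beta\|v\|^2/(a\delta)$.

For Rademacher steps, rounding confines $x_{T-1}$ to a countable set. In that case one can take $\beta=0$, with arbitrarily small score error, in every dimension.
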